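# Optimal Gradient Compression for High-Dimensional Federated Learning with a Smooth Global Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning is limited by the bandwidth of both the uplink and the downlink. Hu, Jiang and He state an $O(1/\sqrt T)$ convergence rate for compression in both directions, assuming that the global objective is $L$-smooth and that stochastic gradients are bounded by $G$. We determine the optimal rate under these two assumptions, in high dimension and with independent gradient noise of variance at most $\sigma^2$. Suppose that in each round each of $N$ clients computes $H$ stochastic gradients in $\mathbb R^d$, sends $b_{\rm up}$ bits and receives $b_{\rm down}$ bits. From an initial gap $\Delta$, our algorithm reaches expected squared gradient norm $\epsilon^2$ in $O(T_\star)$ rounds, where

$$T_\star=\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{NH\epsilon^2}+\frac d{b_{\rm down}}+\frac d{b_{\rm up}}\log_2\Big(1+\min\Big\{N,\frac{G^2}{N\epsilon^2}\Big\}\Big)\right).$$

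The algorithm uses shared randomness. It needs neither smoothness nor similarity of the client losses, and it allows $G=\infty$. We also prove that every randomized protocol with gradient access needs $\Omega(T_\star)$ rounds. This lower bound assumes $N\ge2$, $G^2\ge\max\{L\Delta,\sigma^2\}$, $\epsilon^2\lesssim L\Delta$ and $d\gtrsim L\Delta\epsilon^{-2}\log(NHT_\star)$.

## 1 Introduction

In federated learning (FL) [McMahan *et al.*, 2017], clients train one model by exchanging updates with a server. The updates are large and the links are slow, so both directions are compressed. Secure aggregation [Bonawitz *et al.*, 2017] adds a further constraint, because the server then sees only a modular sum of the uplink messages.

Hybrid Gradient Compression (HGC) [Hu *et al.*, 2024] addresses this setting with a shared sparsification mask, quantization and error feedback. Its main theorem assumes a smooth global objective and bounded stochastic gradients, and it bounds the average squared gradient norm after $T$ rounds by $O(1/\sqrt T)$. The bound is at least of order $G\sqrt{L\Delta/T}$. It does not improve with the number of clients, and it is not expressed in bits.

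Sharper rates are known, but they constrain individual clients through smoothness, similarity or bounded gradients, or they leave the message length unbounded. The associated lower bounds fix a compressor and restrict the algorithm. This leaves two questions. 1) Can a fixed number of bits give the rate of uncompressed SGD when only the global objective is well behaved? 2) What is the best rate over all ways of using those bits?

We answer the first question with Modular Gradient Compression (MGC). It quantizes at the scale of the global gradient and lets large client gradients wrap around. We answer the second in high dimension with a matching lower bound. Our contributions are as follows.

- **Convergence.** MGC needs $O(T_\star)$ rounds under the assumptions of HGC with independent noise. If only the variance is bounded, it still has linear speedup in $N$, and compression affects only a term of order $1/T$. In that case the server needs only modular sums.
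- **Optimality.** Every protocol with gradient access needs $\Omega(T_\star)$ rounds when $N\ge2$, $G^2\ge\max\{L\Delta,\sigma^2\}$, $\epsilon$ is small and the dimension is high. The protocol may use memory, prediction, local steps and any encoding. The two bounds differ by a universal constant factor.
- **The cost of cancellation.** Under the same conditions and for $\epsilon\le G/N$, each client must upload $\Theta(d\log N)$ bits for each of the $L\Delta/\epsilon^2$ descent steps, even with an unlimited downlink. We derive this from a lower bound for interactively adding vectors that nearly cancel.

Section 2 defines the model and reviews earlier work. Section 3 presents the algorithm, Section 4 states the guarantees, and Section 5 concludes. The appendices contain all proofs.

## 2 Backgrounds

The clients seek a stationary point of

$$f(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

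Client $i$ accesses the differentiable function $f_i$ only through a stochastic gradient oracle.

A round of a *protocol* consists of $H\ge1$ *slots* followed by one *exchange*. In each slot, every client queries its oracle at a point of its choice. In the exchange, every client sends $b_{\rm up}\ge1$ bits to the server, which then sends $b_{\rm down}\ge1$ bits to each client. After $T$ rounds the server outputs a point $\hat{\mathbf x}$. Every action may be any measurable function of what the acting party has seen. The problem parameters are known, and shared randomness is free. We write $c$ and $C$ for positive universal constants.

**Error feedback.** Contractive compressors reduce the squared error by a factor $1-\delta$. Early analyses of error feedback assume bounded gradients [Stich *et al.*, 2018]. For smooth clients, momentum removes this assumption [Fatkhullin *et al.*, 2023]. NEOLITHIC [Huang *et al.*, 2022; He *et al.*, 2023] is optimal in its compressor model up to logarithms, including a factor $\log(1/\epsilon)$. Smooth or similar clients also allow communication to decrease with $N$ [Gorbunov *et al.*, 2021; Gruntkowska *et al.*, 2024].

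**Integer and modular coding.** Computing a sum from residues goes back to Körner and Marton [1979] and, for real sources, to Krithivasan and Pradhan [2009]. The closest algorithm to ours is that of Bonawitz *et al.* [2019]. It combines random rotation [Suresh *et al.*, 2017], wrapping and an automatically tuned range, without a convergence theorem. Moniqua [Lu and De Sa, 2020] uses residues in decentralized SGD. IntSGD [Mishchenko *et al.*, 2022] has the rate of SGD when only $f$ is smooth, but its integers grow with the client gradients.

**Lower bounds.** Carmon *et al.* [2020] and Arjevani *et al.* [2023] give the oracle bounds behind the first two terms of $T_\star$. Huang *et al.* [2022], Gruntkowska *et al.* [2024] and Tyurin [2025] treat nonconvex compression for zero-respecting methods with prescribed compressors. Bounds in bits are known for convex optimization [Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020; Mayekar and Tyagi, 2020] and for mean estimation [Braverman *et al.*, 2016]. Our bound on sums is related to the two-encoder converse of Wagner [2011] and the one-way bound for testing a sum of Woodruff and Yang [2019].

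| Method | Rate, omitting $L,\Delta$, with $H=1$ | Condition on each client | Message |
|---|---|---|---|
| HGC | $1/\sqrt T$, constant depends on $G$ | Bounded gradient | Contractive |
| Error feedback | $\frac{\sigma}{\sqrt{NT}}+(\frac{G}{\delta T})^{2/3}+\frac1T$ | Bounded gradient | Contractive |
| NEOLITHIC | $\frac{\sigma}{\sqrt{NT}}+\frac1{\delta T}$, up to logarithms | Smooth | Contractive |
| IntSGD | $\frac{\sigma}{\sqrt{NT}}+\frac1T$ | None | $d$ unbounded integers |
| MGC | $\frac{\sigma}{\sqrt{NT}}+\frac1T\big(1+\frac d{b_{\rm down}}+\frac{d\log(1+N)}{b_{\rm up}}\big)$ | None | Fixed number of bits |

Table 1: Comparison of guarantees. All rows assume bounded variance. The error feedback rate is as reported by Huang *et al.* [2022].

## 3 Modular Gradient Compression

All parties keep a model $\mathbf x$ and a scale $r\ge\epsilon$, starting from $\mathbf x^0$ and $r=\sqrt{2L\Delta}$. If $\epsilon^2\ge2L\Delta$, the algorithm simply stays at $\mathbf x^0$.

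An *epoch* has three phases of $R$ rounds each. First, client $i$ averages $RH$ stochastic gradients at $\mathbf x$ to obtain $\mathbf g_i$. Second, the clients upload encodings of these vectors. Third, the server broadcasts a message from which everyone updates $\mathbf x$ and $r$. We take the smallest $R\ge1$ for which the messages fit and $\sigma^2/(NRH)\le\beta^2\epsilon^2$. The constants, which we have not optimized, are

$$\gamma=10^{-4},\quad M=\frac{133}{\gamma^2},\quad \mu=\frac1{8M},\quad A=\frac4\mu,\quad P=\frac{30A^2}{\sqrt\mu},\quad \beta=\frac{\sqrt\mu}{13P}.$$

Let $d'\in[d,2d)$ be a power of two. In each epoch, form $U\in\{\pm1\}^{d'\times d}$ by multiplying $d$ columns of a Hadamard matrix by fresh shared random signs. Then $U^\top U=d'I$. Let $\mathbf a_1,\dots,\mathbf a_{d'}$ be the rows of $U/P$, and draw one more shared vector $\mathbf a_0\sim\mathcal N(0,I_d)$.

### 3.1 Uplink Compression

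Let $\bar{\mathbf g}$ be the mean of the $\mathbf g_i$. The uplink tells the server, modulo 1, numbers $\phi_k\approx\langle\mathbf a_k,\bar{\mathbf g}\rangle/r$ for $0\le k\le d'$. The choice of coder depends on

$$\nu=\frac{G^2}{N\epsilon^2},\qquad\text{and we write}\qquad\Lambda=\log_2(1+\min\{N,\nu\}).$$

Random rounding below means independent unbiased rounding to one of the two nearest grid points.

**Residues ($\nu\ge N$).** Put $q=\lceil\sqrt N/\beta\rceil$. Client $i$ randomly rounds $q\langle\mathbf a_k,\mathbf g_i\rangle/(Nr)$ to an integer $z_{ik}$ and sends $z_{ik}\bmod q$. The sum of the residues determines $\phi_k=\sum_iz_{ik}/q$ modulo 1.

**Rounding ($1\le\nu<N$).** Client $i$ randomly rounds the coordinates of $\mathbf g_i$ to multiples of $\beta\epsilon\sqrt{N/d}$. It sends the index of the result in the list of all possible results.

**Signs ($\nu<1$).** Client $i$ sends the sign of $\langle\mathbf h,\mathbf g_i\rangle+\zeta\sqrt{G^2-\|\mathbf g_i\|^2}$, where $\mathbf h\sim\mathcal N(0,I_d)$ is shared and $\zeta\sim\mathcal N(0,1)$. The server multiplies this sign by $\sqrt{\pi/2}\,G\mathbf h$. It averages $\lceil2d\nu/\beta^2\rceil$ repetitions, which are independent within and across clients.

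With the last two coders, the server averages the decoded vectors to get $\tilde{\mathbf g}$ and sets $\phi_k=\langle\mathbf a_k,\tilde{\mathbf g}\rangle/r$. These two coders use standard techniques [Alistarh *et al.*, 2017; Plan and Vershynin, 2013].

### 3.2 Downlink Compression and Scale Tracking

Let $\operatorname{wrap}(t)\in[-\frac12,\frac12)$ be the residue of $t$ modulo 1. The server rounds each $\phi_k$ down to a multiple of $1/\lceil1/\beta\rceil$, wraps it, and broadcasts the result $\hat\phi_k$. This takes $O(d)$ bits.

**Model update.** Let $\hat{\mathbf v}$ be the projection of $\frac{Pr}{d'}U^\top(\hat\phi_1,\dots,\hat\phi_{d'})^\top$ onto the ball of radius $Ar$ about the origin. Set

$$\mathbf x^+=\mathbf x-\eta\hat{\mathbf v},\qquad\eta=\frac{\gamma}{AL}.$$

**Scale update.** If $|\hat\phi_0|\le1/200$, *shrink* the scale to $r^+=\max\{r/2,\epsilon\}$. Otherwise *grow* it to $r^+=2r$.

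Such zooming quantizers come from control theory [Brockett and Liberzon, 2000]. Here the single residue $\hat\phi_0$ detects that the scale is too small, however large the gradient is.

## 4 Analysis

We analyze the compressor, the convergence rate and the necessary communication in turn. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

### 4.1 Properties of the Compressor

**Lemma 1** (Uplink accuracy)**.** *Fix $r\ge\epsilon$ and vectors with $\|\mathbf g_i\|\le G$. The selected coder uses $O(1+d\Lambda)$ bits per client and satisfies $\mathbb E(\phi_k-\langle\mathbf a_k,\bar{\mathbf g}\rangle/r)^2\le\beta^2$ for every $k$. The residue coder has this accuracy for arbitrary vectors and uses $O(d\log(1+N))$ bits.*

**Lemma 2** (Decoding and scale test)**.** *Fix $r>0$ and $\mathbf v\in\mathbb R^d$, and put $s=\|\mathbf v\|$. Suppose $\hat\phi_k=\operatorname{wrap}(\langle\mathbf a_k,\mathbf v\rangle/r+e_k)$, where the errors have arbitrary dependence and $\mathbb Ee_k^2\le9\beta^2$. Then*

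$$\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le\mu\,(r^2+s^3/r). \tag{2}$$

*If $s\ge r$, the scale shrinks with probability at most $1/20$. If $s\le\gamma r$, it grows with probability at most $1/20$.*

**Remark.** Inequality (2) takes the place of the usual contraction property. It involves only the aggregate, and it remains valid when the aggregate overflows.

### 4.2 Convergence Analysis

**Assumption 1** (Smooth global objective)**.** *The gradient $\nabla f$ is $L$-Lipschitz, and $f(\mathbf x^0)-\inf f\le\Delta$.*

**Assumption 2** (Stochastic gradients)**.** *Oracle calls use independent randomness. An answer $\mathbf g$ to client $i$ at $\mathbf x$ satisfies $\mathbb E\mathbf g=\nabla f_i(\mathbf x)$, $\mathbb E\|\mathbf g-\nabla f_i(\mathbf x)\|^2\le\sigma^2$ and $\|\mathbf g\|\le G$, where $G\in(0,\infty]$.*

**Theorem 1** (Convergence bound)**.** *Under Assumptions 1 and 2, let $\mathbf x^t$ be the model of MGC after $t$ rounds. For every $\epsilon>0$ and $T\ge CT_\star$,*

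$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^t)\|^2\le\epsilon^2. \tag{3}$$

*Moreover, for every $T\ge1$ and every $G\le\infty$, the residue coder with a suitable $\epsilon$ gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x^t)\|^2\le C\sqrt{\frac{L\Delta\sigma^2}{NHT}}+\frac{CL\Delta}T\left(1+\frac d{b_{\rm down}}+\frac{d\log(1+N)}{b_{\rm up}}\right). \tag{4}$$

**Remark.** The server outputs a uniformly random iterate. For finite $G$ one can always take $\sigma\le G$, so the theorem covers the setting of HGC with independent noise. The leading term of (4) is that of uncompressed minibatch SGD, and exact gradients give the rate $O(1/T)$. The theorem concerns MGC and makes no claim about the top-$k$ iteration of HGC.

### 4.3 Communication and Computation Cost

**Theorem 2** (Lower bound)**.** *Suppose that*

$$N\ge2,\qquad G^2\ge\max\{L\Delta,\sigma^2\},\qquad\epsilon^2\le cL\Delta,\qquad d\ge C\frac{L\Delta}{\epsilon^2}\log(NHT_\star). \tag{5}$$

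*For every protocol with $T\le cT_\star$ rounds, there is an instance satisfying Assumptions 1 and 2 on which $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2>\epsilon^2$.*

**Remark.** Under (5), the optimal number of rounds is therefore $\Theta(T_\star)$. The uplink cost per client and descent step has three regimes.

| Range | Bits, up to constants |
|---|---|
| $G/\epsilon\le\sqrt N$ | $dG^2/(N\epsilon^2)$ |
| $\sqrt N\le G/\epsilon\le N$ | $d\log(1+G^2/(N\epsilon^2))$ |
| $G/\epsilon\ge N$ | $d\log N$ |

Table 2: Optimal uplink cost under (5).

The residue coder needs $O(d\log 2d)$ arithmetic operations per client and epoch. It uses only sums modulo $q$, so additive masking does not enlarge its messages. When $G/\epsilon\ge N^{3/4}$, we have $\Lambda\ge\frac12\log_2(1+N)$. In that range, and under (5), secure aggregation costs only a constant factor, apart from key setup and dropout recovery.

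The uplink term of Theorem 2 rests on the following lemma.

**Lemma 3** (Nearly cancelling sums)**.** *Let $m$ be a power of two and $1\le V\le m$. Let $X_1,\dots,X_m\sim\mathcal N(0,VI_p)$ be independent with sum $S$, and let $Y_+$ be $S$ plus independent $\mathcal N(0,2mI_p)$ noise. Put*

$$\theta=\frac{S-\mathbb E[S\mid Y_+]}{\sqrt{mvp}},\qquad v=\frac{2V}{V+2},$$

*so that $\theta\sim\mathcal N(0,I_p/p)$. Player $g$ knows $X_g$ and $Y_+$. The players run a deterministic blackboard protocol with a fixed speaking schedule, each writing at most $B$ bits in total. Then $Q$ guesses are computed from the blackboard and $Y_+$. If $p\ge C\log(2Q)$ and, with probability above $0.9$, some guess is within $1/4$ of $\theta$, then*

$$B\ge\frac{p\log_2(2V)}{250}.$$

**Remark.** A decoder that knows $Y_+$ needs only $O(p)$ bits to describe $\theta$ to this accuracy. For $V=m$, the players still need a budget of order $p\log m$ bits each.

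## 5 Conclusion

Smoothness of the global objective and bounded variance suffice for the leading rate of uncompressed SGD with fixed bit budgets. Under (5), MGC is optimal in all parameters up to a universal constant. Our constants are large, and we have not tested the method empirically. The lower bound does not cover low dimension, $G^2<L\Delta$, oracles that return function values, or the smaller class in which every $f_i$ is itself $L$-smooth.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

For residues, each rounding has variance at most $1/4$. The mean squared error of $\phi_k$ is thus at most $N/(4q^2)\le\beta^2$. The message has $(d'+1)\lceil\log_2q\rceil$ bits.

For rounding, the decoded vector is unbiased and has variance at most $\beta^2N\epsilon^2$. In grid units, its $\ell_1$ norm is at most $d\lambda$, where $\lambda=1+\sqrt\nu/\beta$. There are at most $2^d\binom{\lfloor d\lambda\rfloor+d}{d}\le(2e(\lambda+1))^d$ such integer vectors. Since $\nu\ge1$, the index takes $O(d\log(1+\nu))$ bits.

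For signs, the quantity $t$ whose sign is sent has law $\mathcal N(0,G^2)$, and $\mathbb E[\mathbf h\mid t]=t\mathbf g_i/G^2$. Each repetition is therefore unbiased, with second moment $\pi dG^2/2$. The average has variance at most $\beta^2N\epsilon^2$. Since $\nu<1$, it takes $O(1+d\Lambda)$ bits.

In the last two cases, independence across clients gives $\mathbb E\|\tilde{\mathbf g}-\bar{\mathbf g}\|^2\le\beta^2\epsilon^2$. The claim follows from $r\ge\epsilon$ and

$$\mathbb E\langle\mathbf a_k,\mathbf e\rangle^2\le\|\mathbf e\|^2\quad\text{for every fixed }\mathbf e\text{ and every }k.\qquad\square \tag{6}$$

### A.2 Proof of Lemma 2

For real $\omega$ and $e$, we claim that

$$(\operatorname{wrap}(\omega+e)-\omega)^2\le9e^2+144\omega^4.$$

If $|\omega+e|<1/2$, the absolute error is $|e|$. Otherwise it is at most $1/2+|\omega|$. This is at most $12\omega^2$ when $|\omega|\ge1/4$. When $|\omega|<1/4$, we have $|e|>1/4$, so it is at most $3|e|$. This proves the claim.

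Put $\omega_k=\langle\mathbf a_k,\mathbf v\rangle/r$. For $k\ge1$, the fourth moment bound for sums with random signs gives $\mathbb E\omega_k^4\le3s^4/(Pr)^4$. Also $\mathbf v=\frac{Pr}{d'}U^\top(\omega_1,\dots,\omega_{d'})^\top$ and $\|U\|^2=d'$. If $s\le Ar$, projection does not increase the error, so

$$\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le P^2r^2\big(81\beta^2+432A^4/P^4\big)\le\mu r^2.$$

If $s>Ar$, then $\|\hat{\mathbf v}-\mathbf v\|^2\le4s^2\le\mu s^3/r$. This proves (2).

Next, $\omega_0\sim\mathcal N(0,s^2/r^2)$. Suppose $s\ge r$. The sum of a unimodal density over integer shifts is at most its integral plus its maximum, so $\operatorname{wrap}(\omega_0)$ has density at most 2. Shrinking requires $|\operatorname{wrap}(\omega_0)|\le1/100$ or $|e_0|>1/200$. Its probability is at most $0.04+9\cdot200^2\beta^2\le1/20$.

Suppose instead that $s\le\gamma r$. Growing requires $|\omega_0+e_0|>1/200$, which has probability at most $200^2(\gamma+3\beta)^2\le1/20$. $\square$

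### A.3 Proof of Theorem 1

Smoothness gives $\|\nabla f(\mathbf x^0)\|^2\le2L\Delta$, so we may assume $\epsilon^2<2L\Delta$.

Condition on the start of an epoch, and put $\mathbf v=\nabla f(\mathbf x)$ and $s=\|\mathbf v\|$. Sampling, the uplink and the server's rounding each add an error of root mean square at most $\beta$ to $\langle\mathbf a_k,\mathbf v\rangle/r$. For the first two, this follows from (6) and Lemma 1. Hence Lemma 2 applies.

Define $\Psi=r^2+s^3/r$. We show that

$$\mathbb E\Psi^+\le\tfrac34\Psi+\epsilon^2+Ms^2. \tag{7}$$

We always have $r/2\le r^+\le2r$ and $s^+\le s+L\eta Ar=s+\gamma r$. There are three cases.

- If $s\le\gamma r$, then $\mathbb E(r^+)^2\le\frac4{20}r^2+\frac14r^2+\epsilon^2$ and $(s^+)^3/r^+\le16\gamma^3r^2$.
- If $s\ge4r$, then $\mathbb E(1/r^+)\le0.6/r$, $(s^+)^3\le1.001s^3$ and $(r^+)^2\le s^3/(16r)$.
- Otherwise, $\Psi^+\le4r^2+2(4+\gamma)^3r^2\le133r^2\le Ms^2$.

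Each case gives (7). Since $\eta\le1/L$, smoothness and (2) also give

$$\mathbb Ef(\mathbf x^+)\le f(\mathbf x)-\frac\eta2s^2+\frac\eta2\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le f(\mathbf x)-\frac\eta2s^2+\frac{\eta\mu}2\Psi. \tag{8}$$

Let $\Sigma=\sum_{j<J}\mathbb Es_j^2$ over the first $J$ epochs. All terms are finite because $\epsilon\le r_j\le2^jr_0$. Summing (7) and (8) yields

$$\sum_{j<J}\mathbb E\Psi_j\le4(\Psi_0+J\epsilon^2+M\Sigma),\qquad\Sigma\le\frac{2\Delta}\eta+\mu\sum_{j<J}\mathbb E\Psi_j.$$

We have $4\mu M=1/2$ and $\Psi_0\le4L\Delta$. Therefore $\Sigma\le CL\Delta+8\mu J\epsilon^2$.

Lemma 1 gives $R=O(\epsilon^2T_\star/(L\Delta))$. So $T\ge CT_\star$ implies $T\ge3R$ for large $C$. With $J=\lceil T/(3R)\rceil$, the left side of (3) is at most

$$\frac{3R\Sigma}T\le O\Big(\frac{RL\Delta}T\Big)+16\mu\epsilon^2\le\epsilon^2.$$

If the residue coder is always used, the same proof applies with $\log_2(1+N)$ in place of $\Lambda$. Choosing $\epsilon^2$ equal to the right side of (4) proves (4). $\square$

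## Appendix B: Proofs of the Lower Bounds

Information is measured in nats, and $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. We use the following standard facts.

- A uniform unit vector $u\in\mathbb R^n$ satisfies $\Pr(\langle u,e\rangle>1/2)\le e^{-n/8}$ for each unit vector $e$.
- For $\theta\sim\mathcal N(0,I_p/p)$, we have $\Pr(\|\theta\|>2)\le e^{-p/2}$. Any ball of radius $1/4$ has probability at most $(\sqrt e/4)^p\le e^{-0.88p}$, by multiplying its volume by the maximal density.
- The isotropic Gaussian maximizes entropy for a given second moment.

### B.1 Proof of Lemma 3

The proof reveals auxiliary variables that restore conditional independence, a device used by Ozarow [1980]. We apply it at every dyadic scale.

Let $Z_g\sim\mathcal N(0,I_p)$ and $W\sim\mathcal N(0,mI_p)$ be independent of each other and of $X$. Put $Y=\sum_g(X_g+Z_g)$ and $Y_\pm=Y\pm W$. This realizes the required law of $Y_+$. Let $\Pi$ be the transcript, and define

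$$v_0=\frac V{V+1},\qquad D=\sqrt{mv_0p},\qquad\xi=\frac{S-\mathbb E[S\mid Y]}D,\qquad\rho=\mathbb E\big\|\mathbb E[\xi\mid Y,W,\Pi]\big\|^2.$$

Then $\xi\sim\mathcal N(0,I_p/p)$ and

$$\operatorname{mmse}(S\mid Y,W,\Pi)=(1-\rho)mv_0p. \tag{9}$$

**Step 1: a good list forces $\rho\ge1/6$.** Each guess for $\theta$ gives a guess $\hat S_l$ for $S$. Put $d_l=\hat S_l-S$. Since $v\le2v_0$, a successful guess has $\|d_l\|\le0.36D$.

The vector $E=Y_--S$ has law $\mathcal N(0,2mI_p)$ and is independent of $(X,Y_+)$, hence of all $d_l$. Except with probability $2Qe^{-p/20000}$, we have $|\langle E,d_l\rangle|\le0.02D\|d_l\|$ for all $l$. Select the guess $\hat S$ closest to $Y_-$. Expanding $\|E-d_l\|^2$ shows that, on this event,

$$\|\hat S-S\|\le\min_l\|d_l\|+0.04D.$$

Put $\hat\xi=(\hat S-\mathbb E[S\mid Y])/D$, which is a function of $(Y,W,\Pi)$. For large $C$, with probability at least $0.88$ both $\|\hat\xi-\xi\|\le0.4$ and $\|\xi\|\ge0.99$ hold. The unit vector $e$ along $\hat\xi$ then satisfies $\langle e,\xi\rangle\ge\sqrt{0.99^2-0.4^2}\ge0.9$. Applying Cauchy–Schwarz on the complementary event gives

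$$\sqrt\rho\ge\mathbb E\langle e,\xi\rangle\ge0.88\cdot0.9-\sqrt{0.12}>1/\sqrt6.$$

**Step 2: the error splits at every scale.** For a power of two $k\le m$, divide the players into consecutive blocks of size $k$. Let $\mathcal D_k$ consist of $W$ and the sum of $X_g+Z_g$ over each block. It determines $Y$ and $Y_+$.

Given $\mathcal D_k$, the inputs of different blocks are independent. For fixed $Y_+$, each transcript corresponds to a product set of inputs. The blocks thus remain independent given $(\mathcal D_k,\Pi)$. Writing $S_F=\sum_{g\in F}X_g$ for a block $F$, we obtain from (9) that

$$\sum_F\operatorname{mmse}(S_F\mid\mathcal D_k,\Pi)=\operatorname{mmse}(S\mid\mathcal D_k,\Pi)\le(1-\rho)mv_0p.$$

Let $X_{-g}$ denote the other players' inputs, and put $\mathcal C_{k,g}=(X_{-g},\mathcal D_k)$. Given $X_{-g}$, estimating $X_g$ is the same as estimating the sum of its block. Further conditioning cannot increase the error, so

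$$\frac1m\sum_g\operatorname{mmse}(X_g\mid\mathcal C_{k,g},\Pi)\le(1-\rho)kv_0p. \tag{10}$$

**Step 3: every scale costs information.** Put $I_k=\frac1m\sum_gI(X_g;\Pi\mid\mathcal C_{k,g})$. Given $\mathcal C_{k,g}$, the transcript is determined by the bits of player $g$. Hence $0\le I_k\le B\ln2$.

Given $\mathcal C_{k,g}$, the vector $X_g$ is Gaussian with covariance $\frac{kV}{V+k}I_p$. For $k=1$, the entropy bound, Jensen's inequality and (10) give

$$I_1\ge\frac p2\ln\frac1{1-\rho}\ge\frac{p\rho}2.$$

Now let $2k\le m$. Passing from $\mathcal D_{2k}$ to $\mathcal D_k$ reveals the differences of the noisy sums of sibling blocks. The noises in these differences are independent $\mathcal N(0,2kI_p)$ vectors. They are independent of $(X,\mathcal D_{2k})$, which determines $\Pi$. Given $\mathcal C_{2k,g}$, with or without $\Pi$, this is therefore one fresh observation of $X_g$ with noise variance $2k$. It follows that

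$$I(X_g;\mathcal D_k\mid\mathcal C_{2k,g})=\frac p2\ln\Big(1+\frac V{V+2k}\Big)\ge\frac p2\Big(\ln2-\frac kV\Big).$$

The entropy bound, Jensen's inequality and (10) at scale $2k$ give

$$\frac1m\sum_gI(X_g;\mathcal D_k\mid\mathcal C_{2k,g},\Pi)\le\frac p2\ln(2-\rho)\le\frac p2\Big(\ln2-\frac\rho2\Big).$$

Expanding $I(X_g;\Pi,\mathcal D_k\mid\mathcal C_{2k,g})$ by the chain rule in both orders, we get

$$I_{2k}-I_k\ge\frac p2\Big(\frac\rho2-\frac kV\Big).$$

Let $\ell=\lfloor\log_2V\rfloor$ and sum over $k=1,2,4,\dots,2^{\ell-1}$. Together with the bound on $I_1$ and $\rho\ge1/6$, this yields

$$B\ln2\ge\frac p2\max\Big\{\frac16,\frac\ell{12}-1\Big\}\ge\frac{p(1+\ell)}{180}.$$

The lemma follows because $\log_2(2V)\le2(1+\ell)$. $\square$

### B.2 The Hard Functions

Hiding a chain of random directions follows Carmon *et al.* [2020], and splitting a chain between machines follows Arjevani and Shamir [2015]. Peng *et al.* [2026] hide information across the components of a finite sum to bound oracle calls. In our construction, a direction is released only after an accurate guess of a separate vector.

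Write $\mathbf x=(y_1,\dots,y_K,z)$ with $y_j\in\mathbb R^n$ and $z\in\mathbb R^p$. For each $j$, fix a unit *key* $u_j\in\mathbb R^n$ and a *target* $\theta_j\in\mathbb R^p$. We use the following functions.

- $\mathcal H(y)$ equals $\|y\|^2/2$ for $\|y\|\le3$ and $3\|y\|-9/2$ otherwise.
- $\psi(t)=\min\{1,\max\{0,2t\}\}$ and $\Phi(t)=\int_0^t\psi$.
- $\chi$ is a radial function with a fixed smooth profile and values in $[0,1]$. It equals 1 up to radius $1/8$ and 0 from radius $1/4$.
- $\operatorname{cap}(z)=h(\|z\|)z/\|z\|$. Here $h$ is fixed and smooth, $0\le h'\le1$, $h(t)=t$ for $t\le3$, and $h$ is constant for $t\ge4$.

Put $t_j(y)=2\langle u_j,y\rangle-\|y\|$ and $W_j(y)=\mathcal H(y)-\Phi(t_j(y))$. A point $\mathbf x$ *sees key $j$* if $t_j(y_j)>0$.

Call the elements of $\prod_j\{0,u_j\}$ *vertices*, and let $o^*=(u_1,\dots,u_K)$. For a vertex $o\ne o^*$, let $j(o)$ be the index of its first zero block. Given vectors $w_{j,i}$ and weights $\omega_i\in[0,2]$ with $\frac1N\sum_iw_{j,i}=\theta_j$ and $\frac1N\sum_i\omega_i=1$, define

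$$\begin{aligned}F_i(y,z)={}&\sum_jW_j(y_j)+\kappa\mathcal H(z)\\&-\sum_{o\ne o^*}\chi(y-o)\Big[\kappa\langle w_{j(o),i},\operatorname{cap}(z)\rangle+\kappa^2\omega_i\,\chi(z-\theta_{j(o)})\langle u_{j(o)},y_{j(o)}\rangle\Big].\end{aligned}\tag{11}$$

The mean $F$ has the same form, with $\theta_j$ and 1 in place of $w_{j,i}$ and $\omega_i$. In $F$, the first term in the bracket pulls $z$ to the target. The second term then pushes $y_j$ toward the key.

**Lemma 4** (Geometry)**.** *There are universal $\kappa,L_0>0$ such that the following hold whenever $\|\theta_j\|\le2$ and $\|w_{j,i}\|\le16\Gamma$ for all $i,j$, with $\Gamma\ge1$.*

1. *$F$ is $L_0$-smooth, $F(0)-\inf F\le K$, and $\|\nabla F_i\|\le6\sqrt K+C\Gamma$.*
2. *Every point with $\|\nabla F\|<\kappa^2/2$ sees key $K$.*

*Proof.* Consider one block and drop its index. Put $r=\|y\|$, $\hat y=y/r$, $a=\langle u,\hat y\rangle$ and $\psi=\psi(t(y))$. Then

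$$\nabla W=\nabla\mathcal H-\psi\,(2u-\hat y),\qquad\nabla W(0)=0.$$

The function $t$ is 3-Lipschitz, $\psi\le2r$, and the Jacobian of $\hat y$ has norm at most $1/r$. So $\nabla W$ is 21-Lipschitz. Also $\|\nabla W\|\le6$ and $W\ge\mathcal H(y)-r\ge-1/2$.

Distinct vertices are at distance at least 1, so the terms of the last sum in (11) have disjoint supports. The maps $\chi$ and $\operatorname{cap}$ are bounded, together with their first two derivatives, independently of dimension. On the support of term $o$ we have $\|y_{j(o)}\|\le1/4$. Hence the last sum in $F$ has value, gradient and Hessian of norm $O(\kappa)$. In $F_i$ its gradient has norm $O(\kappa\Gamma)$. Since $F(0)=0$, part 1 follows for small $\kappa$.

For part 2, we first show that

$$\|\nabla W(y)\|\ge\min\{1,\|y\|,\|y-u\|\}. \tag{12}$$

For $r\ge3$, the radial derivative is at least 2. For $0<r<3$, we have $\nabla W=(r+\psi)\hat y-2\psi u$, so

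$$\|\nabla W\|^2=(r-\psi)^2+4\psi(r+\psi)(1-a).$$

If $\psi=0$, this equals $r^2$. If $\psi=1$, it is at least $(r-1)^2+2r(1-a)=\|y-u\|^2$. Otherwise $\psi=\lambda r$ with $\lambda=4a-2\in(0,2]$, and it equals $r^2(1+2\lambda^2-\lambda^3)\ge r^2$. This proves (12).

Suppose $\|\nabla F(y,z)\|<\kappa^2/2$. Then $\sum_j\|\nabla W_j(y_j)\|^2=O(\kappa^2)$. For small $\kappa$, (12) gives a vertex $o$ with $\|y-o\|<1/8$. Assume $o\ne o^*$, and put $j=j(o)$. The gradient in $z$ gives

$$\|\nabla\mathcal H(z)-\nabla_z\langle\theta_j,\operatorname{cap}(z)\rangle\|\le C\kappa<1/8.$$

The map $\operatorname{cap}$ is 1-Lipschitz, so the left side is at least 1 if $\|z\|\ge3$. Thus $\|z\|<3$, and the inequality says $\|z-\theta_j\|<1/8$. Both cutoffs equal 1 near the point. In the notation above for block $j$, we have $r<1/8$ and

$$\nabla_{y_j}F=(r+\psi)\hat y-(2\psi+\kappa^2)u.$$

If $r=0$, this has norm $\kappa^2$. If $a\ge3/4$, then $\psi\ge r$, and its component along $u$ is at most $-\kappa^2$. If $a<3/4$, the distance from $u$ to the ray through $\hat y$ exceeds $1/2$, so its norm exceeds $\kappa^2/2$. Each case is a contradiction. Hence $o=o^*$, and $t_K(y_K)\ge1-3/8>0$. $\square$

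The proof works for every sufficiently small $\kappa$. We fix $\kappa$ so that the gradient of $\kappa\chi(y-o)\langle w,\operatorname{cap}(z)\rangle$ also has norm at most $\|w\|/4$.

### B.3 Proof of Theorem 2

**Parameters.** If $G=\infty$, replace it by a finite value so large that $\Lambda$ is unchanged and (5) holds. By translation, take $\mathbf x^0=0$. For a small universal $c_0$, set

$$\alpha=\frac{14\epsilon}{\kappa^2},\quad K=\Big\lfloor\frac{c_0L\Delta}{\epsilon^2}\Big\rfloor,\quad\Gamma=\frac{c_0G}\epsilon,\quad n=\Big\lfloor\frac d{2K}\Big\rfloor,\quad p=d-Kn\ge\frac d2.$$

By (5), $K\ge1$ and $\Gamma\ge1$. Define

$$f_i(\mathbf x)=\frac{\alpha^2L_0}LF_i\Big(\frac{L\mathbf x}{\alpha L_0}\Big).$$

Call the data *valid* if they satisfy the norm bounds of Lemma 4. For valid data and small $c_0$, Assumption 1 holds. Moreover $\|\nabla f_i\|\le G/2$, because $L\Delta\le G^2$. Any point that does not see key $K$ has $\|\nabla f\|\ge7\epsilon$. From now on we work in the units of $F$.

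Let $m$ be the largest power of two not exceeding $\min\{N/2,\Gamma^2\}$, and put $V=\min\{m,\Gamma^2/m\}\ge1$. Then, for a universal $c_1>0$,

$$\frac mN\log_2(2V)\ge c_1\Lambda. \tag{13}$$

Indeed, if $\Gamma^2\le N/2$, then $m/N\ge c_0^2\nu/2$. Otherwise $m>N/4$, and $V$ is at least a constant times $\min\{N,\nu\}$.

Form $m$ teams of $\lfloor N/(2m)\rfloor$ clients each. Call their members *holders*; their number $N_h$ lies in $[N/4,N/2]$. Call the other clients *checkers*. Set $\omega_i=0$ for holders. For checkers, set $\omega_i=N/(N-N_h)$ and $w_{j,i}=0$.

Put $R=\lfloor20T/K\rfloor+1$, $Q=NHR$ and $\sigma_1=\sigma/(4\alpha)$. Since $T\le cT_\star$, the number $R-1$ is at most $O(c)$ times the largest of the four terms in the parentheses defining $T_\star$. For small $c$, one of the following therefore holds:

- **(D)** $(R-1)b_{\rm down}\le p/2$.
- **(S)** $Q\le\sigma_1^2/4$.
- **(U)** $\frac N{2m}(R-1)b_{\rm up}<p\log_2(2V)/250$.

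To see this, note that $R=1$ gives (D). If $R\ge2$, the largest term is not 1, and $R\le2(R-1)$. The other three terms give (S), (D) and, by (13), (U). Fix one case that holds.

**The random instance.** Draw all keys uniformly and independently. Independently of the keys, and independently for each $j$, draw the following data.

- In cases (D) and (S), take $\theta_j\sim\mathcal N(0,I_p/p)$ and give every holder $w_{j,i}=(N/N_h)\theta_j$.
- In case (U), draw the variables of Lemma 3 and let $\theta_j$ be its $\theta$. Give every member of team $g$ the vector
$$w_{j,i}=\frac N{N_h}\cdot\frac{mX_g-\mathbb E[S\mid Y_+]}{\sqrt{mvp}}.$$

In all cases $\frac1N\sum_iw_{j,i}=\theta_j$. In case (U), the second factor is a centered isotropic Gaussian with second moment at most $1+mV/v\le4\Gamma^2$. The data are therefore valid except with probability $K(N+1)e^{-p/2}$.

In cases (D) and (U), the oracle is exact. In case (S), it adds $\mathcal N(0,\sigma_1^2I_d/d)$ noise, replaced by zero if its norm exceeds $2\sigma_1$. This noise is symmetric, and after scaling its norm is at most $\sigma/2\le G/2$. So Assumption 2 holds for valid data.

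**An idealized run.** Extend the protocol beyond round $T$ with dummy queries and messages. We run it in stages $j=1,\dots,K$ with a modified oracle.

In stage $j$, the oracle uses the function $F_i^{(j)}$, obtained from (11) by two changes. We replace $W_k$ by $\mathcal H$ for $k\ge j$, and we keep only the vertices whose blocks $j,\dots,K$ are zero. In case (S), the noise is not truncated.

A *hit* is a query by a checker with $\|z-\theta_j\|\le1/4$. Stage $j$ ends right after the first slot with a hit, or right after its $R$-th exchange, whichever comes first. In the latter event the stage is *complete*.

**Each stage is complete with probability at least $0.1$.** Condition on the protocol's randomness, the keys and data with index below $j$, and the past noise. This fixes the state of every party at the start of stage $j$. The data with index $j$ keep their original law.

Until a hit, we may delete the term containing $\chi(z-\theta_j)$ without changing any answer. It thus suffices to bound the probability of a hit when this term is deleted and the run continues to the $R$-th exchange. In that run, a checker's function is fixed. A holder's gradient is a fixed function of its query plus a term that is linear in $w_{j,i}$ and has norm at most $\|w_{j,i}\|/4$. There are at most $Q$ queries, and each follows at most $R-1$ exchanges of the stage. By (5), $p\ge C\log(2Q)$, and in particular $Qe^{-0.88p}\le e^{-p/2}$.

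*Case (D).* A checker's queries are determined by the at most $p/2$ bits it receives. Over all checkers, there are at most $Q2^{p/2}$ possible queries. A hit has probability at most $(2/e)^{p/2}\le0.9$.

*Case (S).* Given the earlier answers, each new answer is a known vector, plus a term of norm at most $\|\theta_j\|$, plus Gaussian noise. It carries at most $d/(2\sigma_1^2)$ nats about $\theta_j$. All answers together carry at most $Qd/(2\sigma_1^2)\le p/4$. If they were independent of $\theta_j$, a hit would have probability at most $e^{-p/2}$. Data processing for the indicator of a hit (Fano's inequality) bounds its probability by $(p/4+\ln2)/(p/2)\le0.9$.

*Case (U).* Treat each team as one player of Lemma 3. It knows $X_g$ and $Y_+$, so it can simulate its members, and it writes their uplink messages on the blackboard. Every action of the server and of the checkers is a function of the blackboard. The $z$-parts of the checkers' queries form a list of at most $Q$ guesses. By (U) and Lemma 3, a hit has probability at most $0.9$.

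The expected number of complete stages is therefore at least $K/10$. This number is at most $K$, so with probability at least $1/20$ it is at least $K/20$. On this event $\mathcal E$, the stages contain at least $KR/20>T$ exchanges. The output is then produced before stage $K$ ends.

**Comparison with the real run.** Suppose a query in stage $j$ sees no key $k\ge j$. Then $\nabla W_k=\nabla\mathcal H$ at that query for all $k\ge j$. Since $t_k$ is 3-Lipschitz and $t_k(u_k)=1$, we also have $\|y_k-u_k\|\ge1/3$. The omitted vertices thus contribute nothing, and $\nabla F_i^{(j)}=\nabla F_i$ at the query.

Fix $k$ and condition on all randomness except $u_k$. In the idealized run, no answer depends on $u_k$ before the slot of the first hit of stage $k$ or the end of that stage. All queries in stages $1,\dots,k$ are therefore fixed. So is the output, if it is produced before stage $k$ ends. Each of these points sees key $k$ with probability at most $e^{-n/8}$.

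Consider three bad events: one of these points sees its key within the first $T$ rounds or as the output; the data are invalid; some noise vector in the first $T$ rounds is truncated. Since $K,T\le T_\star$, condition (5) bounds their total probability by

$$K(NHT+1)e^{-n/8}+K(N+1)e^{-p/2}+NHTe^{-d/2}\le\frac1{40}.$$

If $\mathcal E$ occurs and no bad event does, the real and idealized runs agree by induction on the slots, and the output does not see key $K$. This has probability at least $1/40$. Averaging over the keys and data gives a fixed valid instance on which $\|\nabla f(\hat{\mathbf x})\|\ge7\epsilon$ with probability at least $1/40$. On that instance,

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge\frac{49}{40}\epsilon^2>\epsilon^2.\qquad\square$$
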